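# Coarse rank collapse in RMAR1: nonconvergence without smoothing and sharp complexity on fixed-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemannian multilevel adaptive regularization method RMAR1 of Porcelli, Riccietti, and Sutti on fixed-rank matrices, with the orthographic retraction and standard grid transfers. We take the method in the form they analyze, without smoothing steps. We show that it can converge, from an open set of starting points, to a nonstationary point *inside* the manifold: the fine iterates stay away from rank deficiency while their restrictions approach it. This happens for the Poisson problem with any nonzero continuous source of finite separation rank, any rank $r\ge2$, and all sufficiently fine meshes. It happens for every coarse solver if the initial regularization parameter is large, and for every initial parameter if the coarse solves achieve half of the optimal model decrease. For objectives that are bounded below and have Lipschitz gradients, we also determine the worst-case complexity. If the fine iterates stay away from rank deficiency, the objective values stay bounded, and the $r$th singular value of the coarse iterates is at least $\sigma$, it is $\Theta(\sigma^{-2}\varepsilon^{-2})$. The lower bound is attained by exact coarse solves on a convex quadratic problem.

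## 1 Introduction

Multilevel methods compute steps for a large optimization problem by minimizing corrected models on coarser grids [1]. Sutti and Vandereycken [2] carried this idea over to the manifold of matrices of fixed rank $r$. Porcelli, Riccietti, and Sutti [3] recently combined it with the multilevel adaptive regularization of Calandra et al. [4]. Their method, RMAR1, reaches a gradient norm of at most $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, as does its one-level version RAR1.

On fixed-rank matrices, this bound is established under three conditions, each imposed on both levels [3, §5.2]:

- (i) the iterates are bounded and the objective is regular;
- (ii) the $r$th singular value of the iterates is bounded away from zero;
- (iii) every step is shorter than a fixed fraction of that singular value.

The exponent of $\varepsilon$ is already sharp for Euclidean steepest descent [5], so we ask how far the conditions can be weakened. The least natural one is (ii) on the coarse level. It concerns an auxiliary sequence, and it can fail where the problem itself is perfectly regular. Sutti and Vandereycken observe that restriction preserves the rank in their computations, and suggest lowering the coarse rank whenever it does not [2, §3.3]. In our examples the coarse rank equals $r$ at every iteration and drops only in the limit.

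The closest negative results that we know are the *apocalypses* of Levin, Kileel, and Boumal [6] and the spurious critical points of Hou, Li, and Zhang [7]. There the iterates tend to a matrix of lower rank and the Riemannian gradient tends to zero. Apocalypses cannot occur at smooth points [6], whereas our limit has rank $r$ and the gradient stays bounded away from zero. The behavior is closer in spirit to the jamming of interior point methods found by Wächter and Biegler [8]. On the positive side, Elshiaty et al. [9] prove convergence of a Riemannian multilevel line-search method that interleaves gradient steps with coarse corrections. RMAR1, as analyzed in [3], need not take any gradient step.

Our contributions are the following.

- We prove that *condition (ii) on the coarse level cannot be removed*. Our main result, Theorem 5.4, gives an open set of starting points from which RMAR1 converges to a nonstationary matrix of rank $r$. It requires low-rank, mutually consistent gradients at the origin. It also requires either a large initial regularization parameter, or strong convexity and accurate coarse solves.
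- We verify the hypotheses on the objectives for *the Poisson test problem of [3]*, with the acceptance, update, and recursion parameters used there and every mesh size $h\le2^{-7}$ (Corollary 6.1).
- We show that *condition (iii) can be removed* for objectives that are bounded below and have Lipschitz gradients. The resulting bound is $O(\sigma^{-2}\varepsilon^{-2})$, where $\sigma$ bounds the $r$th coarse singular value from below (Theorem 4.1).
- We prove a *matching lower bound* for exact coarse solves, on rank-two problems that RAR1 solves in $O(\varepsilon^{-2})$ iterations uniformly in $\sigma$ (Theorem 4.2).

These results do not contradict those of [3]. They also do not apply to the implementation tested there, which adds pre- and post-smoothing.

### 1.1 Outline of the paper

Section 2 fixes the geometry and the transfer operators. Section 3 recalls RMAR1 and derives two properties of its coarse steps. Section 4 contains the complexity bounds. In Section 5 we construct the nonconvergent runs, and in Section 6 we apply the construction to the Poisson problem. Section 7 concludes.

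## 2 Preliminaries on fixed-rank matrices and grid transfers

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\Pi_A$ for the orthogonal projector onto the range of a matrix $A$. The manifold of rank-$r$ matrices is $\mathcal M_r$, and $\mathrm P_Y$ is the orthogonal projector onto its tangent space at $Y$. Thus $\operatorname{grad}f(Y)=\mathrm P_Y\nabla f(Y)$.

Let $Y=U\Sigma V^\top\in\mathcal M_r$ be a thin SVD, with pseudo-inverse $Y^+$. A tangent vector has the form $S=UMV^\top+U_{\rm p}V^\top+UV_{\rm p}^\top$, where $U^\top U_{\rm p}=V^\top V_{\rm p}=0$. The orthographic retraction [10] is
$$
\mathrm R_Y(S)=Y+S+\Phi(S),\qquad \Phi(S)=U_{\rm p}(\Sigma+M)^{-1}V_{\rm p}^\top ,
$$
defined when $\Sigma+M$ is invertible. It is then the only matrix $Y'$ of rank at most $r$ with $\mathrm P_Y(Y'-Y)=S$, and its column space is the range of $(Y+S)V$. The image of $\mathrm R_Y$ is dense in the set of matrices of rank at most $r$.

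The term $\Phi(S)$ is normal at $Y$. If $\|S\|\le\sigma_r(Y)/2$ and $\nabla f$ is $L$-Lipschitz, then
$$
\|\Phi(S)\|\le\frac{\|S\|^2}{\sigma_r(Y)},\qquad
\bigl|f(\mathrm R_Y(S))-f(Y)-\langle\operatorname{grad}f(Y),S\rangle\bigr|\le\Bigl(L+\frac{\|\nabla f(Y)\|}{\sigma_r(Y)}\Bigr)\|S\|^2. \tag{1}
$$

Let $n=2N+1$ and $h=1/(n+1)$. The fine and coarse manifolds are $\mathcal M_r^h\subset\mathbb R^{n\times n}$ and $\mathcal M_r^H\subset\mathbb R^{N\times N}$. Injection $J\in\mathbb R^{N\times n}$ is given by $(Jx)_j=x_{2j}$. Linear interpolation $Q\in\mathbb R^{n\times N}$ has the entries $\frac12,1,\frac12$ in rows $2j-1,2j,2j+1$ of column $j$. Hence $JQ=I$.

The kernel of $J$ consists of the vectors supported on odd indices. On this kernel $Q^\top$ averages neighboring entries, so its singular values there are $\cos(j\pi h)$, $j=1,\dots,N$. It follows that $Q-J^\top$ is injective and that the eigenvalues of $Q^\top Q$ lie in $[1,2]$. It also follows that there is a linear map $\mathcal L\colon\mathbb R^N\to\mathbb R^n$ with
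$$
J\mathcal L=I,\qquad Q^\top\mathcal L=0 .
$$

A point $X$ is restricted to $Y=JXJ^\top$. A coarse tangent vector $S$ is prolonged to $\mathrm P_X(QSQ^\top)$. Tangent restriction is the adjoint map, as required in [3, §2]. We make the following assumption throughout.

**Assumption 1.** The functions $f^h\colon\mathbb R^{n\times n}\to\mathbb R$ and $f^H\colon\mathbb R^{N\times N}\to\mathbb R$ are bounded below and have $L$-Lipschitz gradients.

## 3 The RMAR1 method

We recall Algorithm 1 of [3]. Its parameters satisfy $\theta>0$, $\kappa\in(0,1)$, $0<\eta_1\le\eta_2<1$, $0<\gamma_2<\gamma_1<1<\gamma_3$, and $\lambda_0\ge\lambda_{\min}>0$. We omit the iteration index where possible.

### 3.1 Step definition

Given $X\in\mathcal M_r^h$ and $\lambda>0$, set
$$
Y=JXJ^\top,\quad g=\operatorname{grad}f^h(X),\quad \tilde g=\mathrm P_Y(Q^\top gQ),\quad \mathcal N=\nabla f^H(Y)-\operatorname{grad}f^H(Y).
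$$
The method stops if $\|g\|\le\varepsilon$. If $\|\tilde g\|<\kappa\|g\|$, it takes a *fine step*, with trial point $\widetilde X=\mathrm R_X(-g/\lambda)$ and predicted reduction $\mathrm{pred}=\|g\|^2/\lambda$. RAR1 takes only such steps.

Otherwise it takes a *coarse step*, based on the model
$$
m(Y')=f^H(Y')+\langle\tilde g-\operatorname{grad}f^H(Y),S'\rangle+\tfrac\lambda2\|S'\|^2,\qquad S'=\mathrm P_Y(Y'-Y).
$$
We call $Y_*\in\mathcal M_r^H$, with step $S=\mathrm P_Y(Y_*-Y)$, *admissible* if
$$
m(Y_*)<m(Y),\qquad \|\operatorname{grad}m(Y_*)\|\le\theta\|S\|. \tag{2}
$$
The coarse solver returns an admissible point, and
$$
\widetilde X=\mathrm R_X\bigl(\mathrm P_X(QSQ^\top)\bigr),\qquad \mathrm{pred}=m(Y)-m(Y_*)+\tfrac\lambda2\|S\|^2\ge\tfrac\lambda2\|S\|^2. \tag{3}
$$
We call $Y_*$ *accurate* if $m(Y)-m(Y_*)\ge\frac12\bigl(m(Y)-\inf_{\mathcal M_r^H}m\bigr)$.

### 3.2 Step acceptance

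Let $\mathrm{ared}=f^h(X)-f^h(\widetilde X)$. The trial point is accepted if $\mathrm{ared}\ge\eta_1\mathrm{pred}$. In that case $\lambda$ becomes $\max\{\lambda_{\min},\gamma_2\lambda\}$ if $\mathrm{ared}\ge\eta_2\mathrm{pred}$, and $\max\{\lambda_{\min},\gamma_1\lambda\}$ otherwise. After a rejection, $X$ is unchanged and $\lambda$ becomes $\gamma_3\lambda$. An undefined trial point counts as a rejection.

A *run* is any sequence generated in this way, with an arbitrary admissible point at each coarse step. This includes the finest-level iterates of the recursive Algorithm 2 of [3], with any number of levels, provided its recursive calls terminate.

### 3.3 Properties of the coarse step

In [3] the point $Y_*$ is taken in the image of $\mathrm R_Y$. The first lemma shows that this can be done for the problems of Section 6.

**Lemma 3.1 (Existence of coarse steps).** *If $m$ is strongly convex on $\mathbb R^{N\times N}$ and $\tilde g\neq0$, then the image of $\mathrm R_Y$ contains accurate admissible points.*

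*Proof.* Let $Y'$ minimize $m$ over the matrices of rank at most $r$. Since $\operatorname{grad}m(Y)=\tilde g\ne0$, we have $m(Y')<m(Y)$. In particular $Y'\neq Y$, so $\mathrm P_Y(Y'-Y)\ne0$. If $Y'$ has rank $r$, then $\operatorname{grad}m(Y')=0$. If its rank is lower, all rank-one perturbations are feasible, so $\nabla m(Y')=0$. In both cases, all points of $\mathcal M_r^H$ close enough to $Y'$ are admissible and accurate. Density of the image finishes the proof. ∎

The second lemma linearizes (2). The term involving $\mathcal N$ is the Weingarten map of $\mathcal M_r$ [11].

**Lemma 3.2 (Equation for short coarse steps).** *Let $\sigma=\sigma_r(Y)$, and let $Y_*$ be admissible with $\|S\|\le\sigma/2$. For every tangent vector $Z$ at $Y$,*
$$
\bigl|\langle\tilde g+\lambda S,Z\rangle+\langle\mathcal N,SY^+Z+ZY^+S\rangle\bigr|\le\Bigl(2\theta+4L+\frac{4\|\mathcal N\|\|S\|}{\sigma^2}\Bigr)\|S\|\|Z\|.
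$$

*Proof.* We have $Y_*=\mathrm R_Y(S)$. Let $Z$ have factors $M',U_{\rm p}',V_{\rm p}'$, and put $\Theta=(\Sigma+M)^{-1}$. Then $\|\Theta\|_2\le2/\sigma$, $\|\Theta-\Sigma^{-1}\|_2\le2\|S\|/\sigma^2$, and
$$
\mathrm D\Phi(S)[Z]=U_{\rm p}'\Theta V_{\rm p}^\top+U_{\rm p}\Theta V_{\rm p}'^\top-U_{\rm p}\Theta M'\Theta V_{\rm p}^\top .
$$
This normal vector has norm at most $\frac32\|Z\|$, so $\|\mathrm{DR}_Y(S)[Z]\|\le2\|Z\|$. It differs from the normal part of $SY^+Z+ZY^+S$ by at most $4\|S\|^2\|Z\|/\sigma^2$.

By (2) and the chain rule,
$$
\bigl|\langle\nabla f^H(Y_*),Z+\mathrm D\Phi(S)[Z]\rangle+\langle\tilde g-\operatorname{grad}f^H(Y)+\lambda S,Z\rangle\bigr|\le2\theta\|S\|\|Z\|.
$$
Replacing $\nabla f^H(Y_*)$ by $\nabla f^H(Y)$ costs at most $4L\|S\|\|Z\|$ and leaves $\langle\tilde g+\lambda S,Z\rangle+\langle\mathcal N,\mathrm D\Phi(S)[Z]\rangle$. The claim follows. ∎

## 4 Worst-case complexity

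### 4.1 Upper bound

We follow the counting argument of [3, 4]. The additional observation is that a large $\lambda$ forces short steps, so their length need not be assumed.

**Theorem 4.1 (Complexity without step-length control).** *Let Assumption 1 hold and let $\sigma,\varepsilon\in(0,1]$. Suppose that, along a run,*
$$
f^h(X_k)-\inf f^h\le\Delta,\quad f^H(Y_k)-\inf f^H\le\Delta,\quad \sigma_r(X_k)\ge\sigma_h>0,\quad\sigma_r(Y_k)\ge\sigma .
$$
*Then the run stops within $C\sigma^{-2}\varepsilon^{-2}$ iterations, where $C$ depends only on $L,\Delta,\sigma_h$, and the parameters of the method. Under the two fine-level bounds alone, RAR1 stops within $C\varepsilon^{-2}$ iterations.*

*Proof.* We let $C$ denote constants of the stated kind. By Assumption 1, the Euclidean gradients at $X_k$ and $Y_k$ have norm at most $G=\sqrt{2L\Delta}$.

We first bound $\lambda_k$. By (1), a fine step is accepted once $\lambda\ge C$. For a coarse step, $m(Y_*)<m(Y)$ gives $\frac\lambda2\|S\|^2\le\Delta+3G\|S\|$. Hence $\lambda\ge C\sigma^{-2}$ implies $\|S\|\le\min\{\sigma/2,\sigma_h/4\}$. Then (1) applies on both levels. Both reductions have the linear part $-\langle\tilde g,S\rangle$, so $|\mathrm{ared}-\mathrm{pred}|\le C\|S\|^2/\sigma$. By (3), the step is accepted for $\lambda\ge C\sigma^{-2}$. Therefore $\lambda_{\min}\le\lambda_k\le C\sigma^{-2}$.

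Next, every accepted step decreases $f^h$ by at least $\sigma^2\varepsilon^2/C$. This is immediate for fine steps, and it follows from (3) for coarse steps with $\|S\|>\sigma/2$. For the remaining steps, Lemma 3.2 with $Z=\tilde g$ gives $\kappa\varepsilon\le\|\tilde g\|\le(\lambda+C/\sigma)\|S\|$. Thus
$$
\lambda\|S\|^2\ge\frac{\kappa^2\varepsilon^2}{4}\min\Bigl\{\frac1\lambda,\frac{\lambda\sigma^2}{C^2}\Bigr\},
$$
and the bounds on $\lambda$ give the claim.

So the number $k_{\rm a}$ of accepted steps is at most $C\sigma^{-2}\varepsilon^{-2}$. The number $k_{\rm r}$ of rejections satisfies $\lambda_0\gamma_2^{k_{\rm a}}\gamma_3^{k_{\rm r}}\le C\sigma^{-2}$, and hence obeys a bound of the same form. If only fine steps occur, $\sigma$ does not enter the argument. ∎

### 4.2 Lower bound

The curvature of the coarse manifold is of order $\sigma^{-1}$, so one might expect the factor $\sigma^{-1}$. However, an exact solver can discard the smallest singular triplet of $Y$ and insert a large normal one, at a regularization cost of only $\lambda\sigma^2/2$. The predicted gain does not reach the fine level, and the step is rejected until $\lambda$ is of order $\sigma^{-2}$.

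**Theorem 4.2 (Sharpness).** *Let $r=2$ and $N=3$, fix any parameters, and let $0<\sigma,\varepsilon<\sqrt{\eta_1}/16$. There are a convex quadratic $f^h$, with Galerkin coarse objective $f^H(Y)=f^h(QYQ^\top)$, and a point $X_0$ with the following property. Every run that minimizes its coarse models globally on $\mathcal M_2^H$ satisfies the hypotheses of Theorem 4.1 with $L=4$ and $\Delta=\sigma_h=1$, and needs at least*
$$
2^{-11}\eta_1\,\sigma^{-2}\varepsilon^{-2}
$$
*iterations. The global minimizers exist at every iteration.*

*Proof.* Let $e_1,e_2,e_3$ be orthonormal eigenvectors of $Q^\top Q$, with eigenvalues $\omega_j\in[1,2]$. Entries of coarse matrices refer to this basis. Let $o$ be a unit vector in $\ker J\cap\ker Q^\top$. The vectors
$$
q_1=Qe_1/\sqrt{\omega_1},\qquad q_2=o+\sqrt\sigma\,Qe_2,\qquad q_3=Qe_3/\sqrt{\omega_3}
$$
are mutually orthogonal. Put $\Delta_0=\eta_1/64$, $\xi_*=2+\Delta_0/\varepsilon$, $\mu=2\varepsilon^2/\Delta_0\le1$, and
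$$
f^h(X)=\tfrac\mu2(q_1^\top Xq_1-\xi_*)^2+\tfrac12(q_3^\top Xq_3-1)^2 .
$$
Then $f^H(Y)=\frac\mu2(\omega_1Y_{11}-\xi_*)^2+\frac12(\omega_3Y_{33}-1)^2$. For $\xi\in[2,\xi_*)$ define
$$
X(\xi)=\xi q_1q_1^\top+q_2q_2^\top,\qquad Y(\xi)=JX(\xi)J^\top=\operatorname{diag}(\xi/\omega_1,\sigma,0).
$$
These points satisfy the four bounds of Theorem 4.1. We take $X_0=X(2)$ and examine an iteration at $X=X(\xi)$.

Here $g=\mu(\xi-\xi_*)q_1q_1^\top$, so $\|g\|\le2\varepsilon$. Moreover $\tilde g=\operatorname{grad}f^H(Y)$ has norm $\omega_1\|g\|$. The step is therefore coarse, and $m(Y')=f^H(Y')+\frac\lambda2\|S'\|^2$. Set
$$
x=\frac{\omega_1\|g\|}{\lambda+\mu\omega_1^2},\qquad \xi'=\xi+\omega_1x<\xi_*,\qquad m_0=m(Y(\xi'))-\tfrac12 .
$$
Completing the square in the $(1,1)$ entry gives
$$
m(Y')\ge m_0+\tfrac\lambda2\|S'-xe_1e_1^\top\|^2+\tfrac12(\omega_3Y'_{33}-1)^2, \tag{4}
$$
with equality if $S'_{11}=x$.

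The model is strongly convex on $\mathbb R^{3\times3}$, and its unconstrained minimizer $\operatorname{diag}(\xi'/\omega_1,\sigma,1/\omega_3)$ has rank three. As in Lemma 3.1, its minimizers over rank at most two therefore have rank exactly two and are admissible. Let $Y_*$ be one of them, and put $D=S-xe_1e_1^\top$. Comparison with $Y(\xi')$ and with $\operatorname{diag}(\xi'/\omega_1,0,1/\omega_3)$ yields
$$
m(Y_*)\le m_0+\tfrac12\min\{1,\lambda\sigma^2\}. \tag{5}
$$
In particular $\|D\|\le\sigma$.

*Case 1: $\lambda\sigma^2\ge\frac12$ and $\|D\|\le\sigma/2$.* Then $Y_*=\mathrm R_{Y(\xi')}(D)$, and (1) bounds its $(3,3)$ entry by $\|D\|^2/\sigma$ in absolute value. By (4),
$$
m(Y_*)\ge m_0+\tfrac12+\bigl(\tfrac\lambda2-\tfrac2\sigma\bigr)\|D\|^2 .
$$
Since $\sigma<\frac18$, the coefficient is positive, and (5) forces $D=0$. The trial point is $X(\xi')$, with $\xi'-\xi\le8\varepsilon/\lambda\le16\sigma^2\varepsilon$.

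*Case 2: all other steps.* By (4), $m(Y)\ge m_0+\frac12+\frac\lambda2x^2$. If $\lambda\sigma^2<\frac12$, then (5) gives $\mathrm{pred}>\frac14$. Otherwise $\|D\|>\sigma/2$, and
$$
\mathrm{pred}\ge\tfrac\lambda2(x^2+\|S\|^2)\ge\tfrac\lambda4\|D\|^2>\tfrac1{32}.
$$
The matrices $X(\xi)$ and $X(\xi')$ have the same row and column spaces, so $\widetilde X=\mathrm R_{X(\xi')}(\mathrm P_X(QDQ^\top))$. The argument of this retraction has norm at most $2\sigma$. Since $q_3q_3^\top$ is normal, (1) gives $|q_3^\top\widetilde Xq_3|\le4\sigma^2$. Hence $\mathrm{ared}\le\Delta_0+4\sigma^2<\eta_1/32$, and the step is rejected.

By induction, all iterates have the form $X(\xi)$, and $\xi$ grows by at most $16\sigma^2\varepsilon$ per iteration. Stopping requires $\xi-2\ge\Delta_0/(2\varepsilon)$, which gives the bound. ∎

In Case 2, $Y_*$ may lie outside the image of $\mathrm R_Y$. It can then be replaced by a nearby admissible point of that image. The step is still rejected, by continuity, and the fine iterates do not change.

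## 5 Failure of global convergence

We now show that the method itself can drive $\sigma_r(Y_k)$ to zero. We first construct a matrix $\bar X$ of rank $r$ whose restriction has rank $r-1$, and describe the coarse geometry near it (Proposition 5.1). We then find a set of pairs $(X,\lambda)$ that no run can leave (Proposition 5.2). Finally, we show that accurate solves lead into this set (Proposition 5.3).

Let $G^h=\nabla f^h(0)$ and $G^H=\nabla f^H(0)$. The next assumption says that these matrices have low rank and are consistent across the two grids.

**Assumption 2.** The ranks of $G^h$ and $G^H$ are at most $s$, and $2\le r\le N-2s-3$. Moreover:

- (a) The submatrix of $G^h$ with odd row and column indices has the same rank as $G^h$.
- (b) There are unit left and right singular vectors $c,d_0$ of $G^H$, with singular value $\nu_0>0$, and a vector $\phi$ in the row space of $G^h$ with the following properties. The vector $w=Q^\top\phi$ has unit norm, its angle $\alpha_0$ with $d_0$ lies in $[0,\pi/2)$, and
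$$
\tan\alpha_0<\gamma_2\sqrt{2\eta_1},\qquad \kappa\|\phi\|<\cos\bigl((2s+2)\pi h\bigr).
$$

Assumptions 1 and 2 hold throughout this section.

### 5.1 Construction of the base point

**Left factors.** Consider the span of the $2s+2$ leading right singular vectors of $Q^\top|_{\ker J}$. It contains a unit vector $u_0$ satisfying the at most $2s+1$ conditions
$$
u_0^\top G^h=0,\qquad (QQ^\top u_0)^\top G^h=0,\qquad c^\top Q^\top u_0=0 .
$$
Then $\omega=\|Q^\top u_0\|>\kappa\|\phi\|$. Put $a_0=Q^\top u_0/\omega$. By Assumption 2(a), there is $u_*\in\ker J$ with $u_*^\top G^h=\phi^\top$.

Choose $E\in\mathbb R^{N\times(r-1)}$ with orthonormal columns $x$ satisfying the at most $2s+4$ conditions
$$
(\mathcal Lx)^\top G^h=0,\qquad (Qx)^\top G^h=0,\qquad x\perp c,a_0,\qquad \mathcal Lx\perp u_0,u_* ,
$$
and put $U_1=\mathcal LE$.

**Right factors.** Choose a unit vector $f_0\perp w$ with $G^Hf_0=0$, such that $x_0=(Q-J^\top)f_0$ satisfies $G^hx_0=0$ and $x_0\perp Qd_0$. These are at most $2s+2$ conditions. Note that $f_0\perp d_0$ and $0\ne x_0\in\ker J$. For small $\beta>0$, set
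$$
d=\cos\beta\,d_0-\sin\beta\,f_0,\qquad f_1=\sin\beta\,d_0+\cos\beta\,f_0,\qquad \nu=\nu_0\cos\beta .
$$
Then $w^\top f_1>0$. We fix $\beta$ so that the angle $\alpha$ between $w$ and $d$ is acute and
$$
\tan\alpha<\gamma_2\sqrt{2\eta_1}. \tag{6}
$$

By Assumption 2(a), there is $v_1$ with $Jv_1=f_1$ and $G^hv_1=0$. Since $(Qf_1)^\top x_0=\cos\beta\,\|x_0\|^2\ne0$, adding a multiple of $x_0$ also achieves $f_1^\top Q^\top v_1=0$.

Next choose $r-1$ orthonormal vectors $f_2,\dots,f_{r-1},b_0$ in the subspace defined by the at most $s+4$ conditions
$$
G^h\mathcal Lx=0,\qquad x\perp d,\,f_1,\,Q^\top v_1,\qquad \mathcal Lx\perp v_1 .
$$
Diagonalizing the form $\|\mathcal Lx\|^2$ on this subspace makes their images under $\mathcal L$ mutually orthogonal as well. Define
$$
F=[f_1,\dots,f_{r-1}],\quad V_1=[v_1,\mathcal Lf_2,\dots,\mathcal Lf_{r-1}],\quad v_0=\mathcal Lb_0,\quad \Pi'=I-FF^\top-b_0b_0^\top .
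$$
By construction, $JV_1=F$ and
$$
\Pi'd=d,\qquad G^Hd=\nu c,\qquad \Pi'(G^H)^\top c=\nu d,\qquad \Pi'Q^\top V_1=Q^\top V_1. \tag{7}
$$

The matrix $[V_1,Q]$ has full column rank. Indeed, $V_1x=Qx'$ implies $x'=Fx$, and then $\|Qx'\|^2=x^\top F^\top Q^\top V_1x=0$. Hence there is $v_*$ with
$$
V_1^\top v_*=0,\qquad Q^\top v_*=y:=\frac{3}{\cos\alpha}\,d-\frac{1}{w^\top f_1}\,f_1. \tag{8}
$$

**The base point.** For small $t>0$, put
$$
u=u_0+tu_*,\quad v=v_0+t^3v_*,\quad \bar U=[U_1,u],\quad\bar V=[V_1,v],\quad \bar X=t^2\bar U\bar V^\top .
$$
We have $U_1^\top u=V_1^\top v=0$, $Ju=0$, and $Q^\top v=t^3y$. Thus $\bar X$ has rank $r$, while $J\bar XJ^\top=t^2EF^\top$ has rank $r-1$.

Since $\nabla f^h(\bar X)=G^h+O(t^2)$, $\Pi_{\bar U}G^h=t\,u\phi^\top/\|u\|^2$, and $G^h\Pi_{\bar V}=O(t^3)$, we obtain
$$
\operatorname{grad}f^h(\bar X)=t\,u_0\phi^\top+O(t^2). \tag{9}
$$

**Order of the small parameters.** We consider $X\in\mathcal M_r^h$ with $\|X-\bar X\|<\delta<\sigma_r(\bar X)/2$. Constants in $O(\cdot)$ are independent of $t,\delta,X,\lambda$, and the coarse solver. The symbol $o(1)$ denotes a quantity that tends to zero as $\delta\to0$ for fixed $t$, uniformly over the points and steps considered. We first fix $t$ sufficiently small. We then fix $\delta$ so that each of the finitely many $o(1)$ terms below is at most $t^4$.

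### 5.2 The coarse geometry near the base point

Let $b$ be the normalization of $(I-FF^\top)Jv$, so that $b=b_0+O(t^3)$. With $Y=JXJ^\top$, define
$$
z(X)=(I-\Pi_{YF})\,Yb .
$$
This map is smooth near $\bar X$ and vanishes at $\bar X$. When $z=z(X)\ne0$, we write
$$
a=z/\|z\|,\qquad \Pi=I-EE^\top-aa^\top .
$$
Finally, let $\tau=t^3\,b^\top Jv/\|v\|^2$. The ratio $\tau/t^3$ has a positive limit as $t\to0$.

**Proposition 5.1 (Coarse geometry).** *If $z\ne0$, then $Y$ has rank $r$, $E^\top a=o(1)$, and, for all $Z\in\mathbb R^{N\times N}$,*
$$
\|z\|\,Y^+=b_0a^\top+O(t^3),\qquad Z-\mathrm P_YZ=\Pi Z\Pi'+O(t^3)\|Z\|. \tag{10}
$$
*In particular $\sigma_r(Y)=\|z\|(1+O(t^3))$. For a coarse step with $\|S\|=o(1)$,*
$$
z(\widetilde X)=z+\tau(I-EE^\top)Sy+o(1)\|S\|. \tag{11}
$$

*Proof.* The rows of $Y$ lie in the image under $J$ of the row space of $X$. This is an $r$-dimensional space close to the range of $[F,b]$. Let $W=[F,b]+o(1)$ be its basis with $W^\top[F,b]=I$. Then $Y=[YF,Yb]W^\top$. Since $YF=t^2E+o(1)$ and $Yb=o(1)$, orthogonalizing the last column gives
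$$
Y=[YF,z]\,\widetilde W^\top,\qquad \widetilde W=[F,b]+o(1),\qquad z\perp YF .
$$
This yields the rank and the estimate for $E^\top a$. The column and row projectors of $Y$ are $EE^\top+aa^\top+o(1)$ and $FF^\top+bb^\top+o(1)$. The pseudo-inverse of $[YF,z]$ consists of $(YF)^+$ and the row $a^\top/\|z\|$, so $\|z\|Y^+=ba^\top+o(1)$. This proves (10).

For (11), note that $\mathrm Dz(\bar X)[Z]=(I-EE^\top)JZJ^\top b$. With $K=QSQ^\top$, we have $\mathrm P_{\bar X}K=\Pi_{\bar U}K(I-\Pi_{\bar V})+K\Pi_{\bar V}$. The first term does not contribute, because $J\bar U=[E,0]$. Since $V_1^\top J^\top b=F^\top b=0$, we also have $\Pi_{\bar V}J^\top b=v\,(b^\top Jv)/\|v\|^2$. Therefore
$$
\mathrm Dz(\bar X)[\mathrm P_{\bar X}K]=\tau(I-EE^\top)Sy .
$$
Smoothness of $z$, of $\mathrm P_X$, and of the retraction near $\bar X$ gives (11). ∎

### 5.3 An invariant set

Define the convex cone $\mathcal C$ and the open set $\mathcal D$ by
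$$
\mathcal C=\Bigl\{z\ne0:\ \Bigl\|\tfrac z{\|z\|}-a_0\Bigr\|<\sqrt t\Bigr\},\qquad
\mathcal D=\bigl\{X\in\mathcal M_r^h:\ \|X-\bar X\|+t^{-4}\|z(X)\|<\delta,\ z(X)\in\mathcal C\bigr\}.
$$
For $X\in\mathcal D$, (9) gives
$$
\|g\|=t\|\phi\|(1+O(t)),\qquad Q^\top gQ=t\omega\bigl(a_0w^\top+O(t)\bigr). \tag{12}
$$
The matrix $aw^\top$ is tangent at $Y$, so $\|\tilde g\|=t\omega(1+O(\sqrt t))$. As $\omega>\kappa\|\phi\|$, *every step taken from $\mathcal D$ is a coarse step*.

By (7), (10), and the orthogonality of $c$ to $E$ and $a_0$, the matrix $\mathcal N_0=\Pi G^H\Pi'$ satisfies
$$
\mathcal N=\mathcal N_0+O(t^2),\qquad \mathcal N_0d=\nu c+O(\sqrt t),\qquad \mathcal N_0^\top c=\nu d+O(\sqrt t). \tag{13}
$$
We compare curvature with regularization through
$$
\chi=\frac{\nu}{\lambda\|z\|},\qquad \bar\chi=\sqrt{1+\gamma_2^{-2}} .
$$
The next proof shows that every admissible step is rejected when $1\le\chi<\bar\chi$. Since $\bar\chi>1/\gamma_2$, the update of $\lambda$ cannot jump over this interval.

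**Proposition 5.2 (Invariance).** *The set $\mathcal T=\{(X,\lambda):X\in\mathcal D,\ \chi<\bar\chi\}$ is invariant under every iteration of RMAR1. Each accepted step from $\mathcal T$ satisfies*
$$
\|\widetilde X-X\|\le t^{-4}\bigl(\|z(X)\|-\|z(\widetilde X)\|\bigr). \tag{14}
$$

*Proof.* A rejection leaves $X$ unchanged and decreases $\chi$. Consider therefore an accepted step, and put $\hat S=\lambda S/(t\omega)$.

*The step is short.* On $\mathcal T$ we have $1/\lambda=o(1)$. Acceptance and (3) give $\frac{\eta_1}2\lambda\|S\|^2\le f^h(X)-\inf f^h$, so $\|S\|=o(1)$. Now (1) applies on the fine level:
$$
\tfrac{\eta_1}2\lambda\|S\|^2\le\mathrm{ared}\le-\langle Q^\top gQ,S\rangle+o(1)\lambda\|S\|^2 .
$$
With (12), this yields
$$
\|\hat S\|=O(1),\qquad a^\top\hat Sw+\tfrac{\eta_1}2\|\hat S\|^2\le O(\sqrt t). \tag{15}
$$
In particular $\|S\|=O(t)\,\sigma_r(Y)$.

*The step solves a linear system.* Apply Lemma 3.2, divide by $t\omega$, and use (10), (12), and (13). For tangent $Z$ we obtain
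$$
\langle a_0w^\top+\hat S,Z\rangle+\frac\chi\nu\bigl\langle\mathcal N_0,\ \hat Sb_0a^\top Z+Zb_0a^\top\hat S\bigr\rangle=O(t)\|Z\|. \tag{16}
$$
By (10), this remains valid whenever $\Pi Z\Pi'=O(t)\|Z\|$.

First take $Z=xf_1^\top$ with arbitrary $x$. The curvature term vanishes, since $\mathcal N_0f_1=0$ and $f_1\perp b_0$. Hence
$$
\hat Sf_1=-(w^\top f_1)\,a_0+O(t). \tag{17}
$$
Next take $Z=cb_0^\top$ and $Z=ad^\top$. With $p=c^\top\hat Sb_0$ and $q=a^\top\hat Sd$, relations (13) and (16) give
$$
p+\chi q=O(\sqrt t),\qquad q+\chi p=-\cos\alpha+O(\sqrt t).
$$
Therefore
$$
(1-\chi^2)\,q=-\cos\alpha+O(\sqrt t). \tag{18}
$$

*Acceptance forces $\chi<1$.* We have $a^\top\hat Sw\ge q\cos\alpha-\|\hat S\|\sin\alpha$. Inserting this in (15) and maximizing over $\|\hat S\|$ gives
$$
q\cos\alpha\le\frac{\sin^2\alpha}{2\eta_1}+O(\sqrt t).
$$
If $\chi\ge1$, then $0\le\chi^2-1<\gamma_2^{-2}$, and (18) implies
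$$
\cos^2\alpha=(\chi^2-1)\,q\cos\alpha+O(\sqrt t)\le\frac{\sin^2\alpha}{2\eta_1\gamma_2^2}+O(\sqrt t).
$$
For small $t$ this contradicts (6). So $\chi<1$, and (18) shows that $q\le-\cos\alpha+O(\sqrt t)$. Thus $\varrho=-3q/\cos\alpha$ satisfies $2\le\varrho=O(1)$.

*The step decreases $\|z\|$.* Since $\hat S$ is tangent, (7) and (10) give $\Pi\hat Sd=O(t^3)$. Equivalently, $(I-EE^\top)\hat Sd=qa+O(t^3)$. Together with (8) and (17), this yields
$$
(I-EE^\top)\hat Sy=-\varrho\,a+a_0+O(t).
$$
Let $\ell=\tau t\omega/\lambda$, so that $\ell=O(t^4)\|z\|$. By (11),
$$
z(\widetilde X)=(\|z\|-\varrho\ell)\,a+\ell\bigl(a_0+O(t)\bigr).
$$
Both terms lie in $\mathcal C$ for small $t$, hence so does $z(\widetilde X)$. Moreover,
$$
(1-O(t^4))\|z\|\le\|z(\widetilde X)\|\le\|z\|-\ell/2 .
$$
Since $\|\widetilde X-X\|\le4\|S\|=O(t^{-3})\,\ell$, we obtain (14), and therefore $\widetilde X\in\mathcal D$.

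Finally, the new regularization parameter is at least $\gamma_2\lambda$. As $\chi<1$, the new value of $\chi$ is at most $(1+O(t^4))/\gamma_2<\bar\chi$. ∎

### 5.4 Convergence to a nonstationary point

Let $\mathcal D_0=\{X\in\mathcal D:\|a-a_0\|<t^3\}$. This set is open. It is nonempty, because the curve $\zeta\mapsto\bar X+\zeta J^\top a_0v^\top$ lies in $\mathcal M_r^h$ for small $\zeta$, and the derivative of $z$ along it at $\zeta=0$ is $(b^\top Jv)\,a_0$.

**Proposition 5.3 (Rejection for small regularization parameters).** *Suppose that $f^h$ and $f^H$ are strongly convex. If $X\in\mathcal D_0$ and $\chi\ge\bar\chi$, then every accurate admissible point leads to a rejection.*

*Proof.* We first bound the predicted reduction from below. Remove the smallest singular triplet from $Y$ and subtract $\mathcal N_1/L$, where $\mathcal N_1$ is a best rank-one approximation of $\mathcal N$. The resulting matrix $Y'$ has rank $r$. Since $\nabla m(Y)=\tilde g+\mathcal N$,
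$$
m(Y)-m(Y')\ge\frac{\|\mathcal N\|_2^2}{2L}-\|\tilde g\|\sigma_r(Y)-\frac{L+\lambda}2\sigma_r(Y)^2 .
$$
The last two terms are $o(1)$, because $\lambda\|z\|\le\nu/\bar\chi$. By (13), $\|\mathcal N\|_2\ge\nu-O(\sqrt t)$. Accuracy therefore implies $\mathrm{pred}\ge\nu^2/(8L)$.

It remains to show that $\mathrm{ared}\le O(t^2)$ when $\widetilde X$ is defined. Strong convexity of $f^H$ and $m(Y_*)<m(Y)$ give $\|S\|\le\|Y_*-Y\|=O(1)$. The column space of $\widetilde X$ is the range of
$$
A=(X+QSQ^\top)\,\Pi_{X^\top}\bar V=t^2\bar U\bar V^\top\bar V+QSQ^\top\bar V+o(1).
$$
By (7), $Q^\top\bar V=\Pi'Q^\top\bar V+O(t^3)$. By (10) and the definition of $\mathcal D_0$, we have $S\Pi'=(EE^\top+a_0a_0^\top)S\Pi'+O(t^3)$. Hence, for some matrix $B$,
$$
A=t^2[U_1,u_0]\,\bar V^\top\bar V+Q[E,a_0]B+O(t^3).
$$
The first two terms are annihilated by $(G^h)^\top$.

The matrix $[U_1,u_0,Q]$ has full column rank, since $U_1$ is orthogonal to $u_0$ and $Q$, while $Ju_0=0$ and $JQ=I$. Projecting onto the orthogonal complement of the range of $Q$ therefore gives $\|Ax\|\ge c_0t^2\|x\|$, with $c_0>0$ independent of $t$ and $S$. It follows that $\|(G^h)^\top Ax\|=O(t)\|Ax\|$, and so $|\langle G^h,\widetilde X\rangle|=O(t)\|\widetilde X\|$.

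If $\mu$ is the strong convexity constant of $f^h$, then
$$
f^h(\widetilde X)\ge f^h(0)-O(t)\|\widetilde X\|+\tfrac\mu2\|\widetilde X\|^2\ge f^h(0)-O(t^2).
$$
Since $f^h(X)=f^h(0)+O(t^2)$, we have $\mathrm{ared}\le O(t^2)<\eta_1\mathrm{pred}$ for small $t$. ∎

We can now state the main result.

**Theorem 5.4 (Nonconvergence).** *Let Assumptions 1 and 2 hold. There are a nonempty open set $\Omega\subset\mathcal M_r^h$ and constants $\varepsilon_0,\Lambda>0$, all independent of $\lambda_0$, with the following property. Consider any run with $X_0\in\Omega$ and tolerance $\varepsilon<\varepsilon_0$. Suppose that either*

- *(a) $\lambda_0\ge\Lambda$, or*
- *(b) $f^h$ and $f^H$ are strongly convex, and the coarse solver returns accurate points.*

*Then the run never stops, every $Y_k$ has rank $r$, and $X_k$ converges to a matrix $X_\infty$ with*
$$
\operatorname{rank}X_\infty=r,\qquad \|\operatorname{grad}f^h(X_\infty)\|\ge\varepsilon_0,\qquad \operatorname{rank}(JX_\infty J^\top)=r-1 .
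$$

*Proof.* Choose $\zeta_0>0$ such that $\Omega=\{X\in\mathcal D_0:\|z(X)\|>\zeta_0\}$ is nonempty. Set $\Lambda=\nu/(\bar\chi\zeta_0)$ and $\varepsilon_0=t\|\phi\|/2$.

In case (a), $(X_0,\lambda_0)\in\mathcal T$. In case (b), Proposition 5.3 shows that the iterate stays at $X_0$, and $\lambda$ grows geometrically, until the pair enters $\mathcal T$. By Proposition 5.2, it never leaves. Thus $\|g_k\|\ge\varepsilon_0$ for all $k$, by (12).

Summing (14) shows that $X_k$ converges. The limit has rank $r$ because $\delta<\sigma_r(\bar X)/2$, and the gradient bound passes to the limit. The restriction of $X_\infty$ is close to $t^2EF^\top$, so its rank is at least $r-1$. If this rank were $r$, then $\sigma_r(Y_k)$ would be bounded away from zero, and Theorem 4.1 would force the run to stop. ∎

RAR1 cannot behave in this way. If its iterates converge to a matrix of rank $r$, the last statement of Theorem 4.1 shows that the limit is stationary.

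## 6 Application to the Poisson problem

Consider $-\Delta u=\gamma$ on the unit square, with homogeneous Dirichlet conditions. Let $A_n=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$ and $\Gamma_{ij}=\gamma(ih,jh)$. The five-point energies on the interior nodes of the two grids are
$$
f^h(X)=\tfrac12\langle X,A_nX+XA_n\rangle-h^2\langle\Gamma,X\rangle,\qquad
f^H(Y)=\tfrac12\langle Y,A_NY+YA_N\rangle-4h^2\langle J\Gamma J^\top,Y\rangle .
$$
Both are strongly convex quadratics, so Assumption 1 holds and Lemma 3.1 applies. The test problem LYAP of [3] has the source
$$
\gamma(x,y)=e^{x-2y}\sum_{j=1}^52^{j-1}\sin(j\pi x)\sin(j\pi y). \tag{19}
$$

**Corollary 6.1 (Poisson problem).** *Assumption 2 holds, and hence both parts of Theorem 5.4 apply, in each of the following cases.*

1. *The source $\gamma(x,y)=\sum_{j=1}^sp_j(x)\tilde p_j(y)$ is nonzero and has continuous factors on $[0,1]$, the parameters are arbitrary, $h$ is sufficiently small, and $2\le r\le N-2s-3$.*
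2. *The source is (19), the parameters $\eta_1=0.25$, $\gamma_2=0.3$, $\kappa=0.1$ are those of [3], $h\le2^{-7}$, and $2\le r\le N-13$.*

*Proof.* We have $G^h=-h^2\Gamma$ and $G^H=4JG^hJ^\top$. Every right singular vector $d_0$ of $G^H$ with nonzero singular value is therefore $J\phi$ for some $\phi$ in the row space of $G^h$. We use this $\phi$, and normalize $Q^\top\phi$ at the end.

In the first case, we may assume that both families of factors are linearly independent. For small $h$, their samples on the odd nodes remain independent, as do their samples on the even nodes, because the scaled Gram matrices converge. This gives Assumption 2(a) and $G^H\ne0$. The vector $\phi$ samples a function from the fixed finite-dimensional span of the $\tilde p_j$. Uniform continuity and convergence of Riemann sums give, uniformly over this span,
$$
\|Q^\top\phi-2J\phi\|/\|\phi\|\to0,\qquad \|J\phi\|/\|\phi\|\to1/\sqrt2 .
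$$
Hence $\alpha_0\to0$ and $\|Q^\top\phi\|/\|\phi\|\to\sqrt2$, which proves Assumption 2(b).

In the second case, $s=5$. The functions $\sin(j\pi x)$, $j\le5$, are independent on any five distinct points of $(0,1)$. This gives Assumption 2(a) and $G^H\ne0$. The entries of $\phi$ are
$$
\phi_l=\operatorname{Im}\sum_{j=1}^5\xi_je^{\zeta_jlh},\qquad \zeta_j=-2+\mathrm i\,j\pi,\qquad \xi\in\mathbb R^5 .
$$
Put $R=\sqrt{N+1}\,\|\xi\|$. Discrete orthogonality of the sines gives $\|\phi\|\le R$ and $\|2J\phi\|\ge\sqrt2e^{-2}R>0.19R$. Moreover,
$$
(Q^\top\phi-2J\phi)_l=\operatorname{Im}\sum_{j=1}^5\xi_j\bigl(\cosh(\zeta_jh)-1\bigr)e^{2\zeta_jlh}.
$$
Since $|\zeta_j|^2<251$, we have $|\cosh(\zeta_jh)-1|<0.008$ for $h\le2^{-7}$. Thus $\|Q^\top\phi-2J\phi\|<0.018R$. It follows that
$$
\tan\alpha_0<0.11<0.3\sqrt{0.5},\qquad \kappa\frac{\|\phi\|}{\|Q^\top\phi\|}<\frac{0.1}{0.17}<0.95<\cos(12\pi h).\qquad ∎
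$$

The second case includes all the mesh sizes and ranks used for LYAP in [3].

## 7 Conclusion and outlook

For objectives that are bounded below and have Lipschitz gradients, the step-length condition in the fixed-rank theory of RMAR1 is unnecessary. The lower bound on the coarse singular values cannot be dropped, and it enters the worst-case complexity exactly through the factor $\sigma^{-2}$. Without it, the method can converge to a nonstationary point of the Poisson energy. When $\lambda_0$ is large, no choice of coarse solver prevents this.

The set $\Omega$ and the constant $\varepsilon_0$ produced by our proof are small, and we do not claim that the nested initialization of [3] reaches $\Omega$. Theorem 5.4 leaves open the case $r=1$, and the case of small $\lambda_0$ with coarse solves that are not accurate.

The results also give smoothing a role in the convergence theory. Suppose that each iteration is followed by an RAR1 iteration with its own regularization parameter and stopping test. Coarse steps never increase $f^h$, so the fine-step part of the proof of Theorem 4.1 gives an $O(\varepsilon^{-2})$ bound independent of $\sigma$, under the fine-level hypotheses alone. Whether coarse corrections still accelerate such a method near a rank-deficient restriction remains open.
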